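# Maximizing Approximately $k$-Submodular Functions: Tight Ratios under a Total Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Chan, Loukides and Li gave greedy guarantees for functions whose values, or whose marginal gains, are within a factor $1\pm\varepsilon$ of those of a monotone $k$-submodular function. We improve both guarantees under a total size constraint $B$ and prove matching query lower bounds. For errors in the values, a randomized algorithm with the query cost of greedy attains exactly the best ratio possible with $o(k^2)$ queries as $k\to\infty$. We also determine the best ratio for every query exponent $c$, up to a factor that tends to one as $B/c$ grows. For errors in the marginal gains, we determine the approximation threshold for every $k$ and every $\varepsilon$.

## 1 Introduction

A $k$-submodular function [3] measures the value of choosing some elements and giving each of them one of $k$ labels. Formally, let $V$ have $n$ elements, and view $x\in(k+1)^V$ as a set of pairs $(v,i)\in V\times[k]$ in which no element occurs twice. The elements that occur form $\operatorname{supp}(x)$. For $v\notin\operatorname{supp}(x)$, put
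$$\Delta_{v,i}f(x)=f(x\cup\{(v,i)\})-f(x).$$
A function $f$ is monotone and $k$-submodular exactly when these gains are nonnegative and do not increase as $x$ grows [4]. Under the *total size* (TS) constraint $|x|\le B$, greedy has ratio $1/2$ [2].

Zheng et al. [1] proposed two relaxations. A function $F$ is *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS), or has *$\varepsilon$-approximately diminishing returns* ($\varepsilon$-ADR), if some monotone $k$-submodular $f$ satisfies, respectively,
$$(1-\varepsilon)f\le F\le(1+\varepsilon)f\qquad\text{or}\qquad(1-\varepsilon)\Delta_{v,i}f\le\Delta_{v,i}F\le(1+\varepsilon)\Delta_{v,i}f$$
everywhere. Throughout, $0\le\varepsilon<1$ and
$$a=\frac{1-\varepsilon}{1+\varepsilon},\qquad \xi=\frac1a-1=\frac{2\varepsilon}{1-\varepsilon}.$$
Under the TS constraint they prove that greedy has ratio
$$\frac{(1-\varepsilon)^2}{2(1-\varepsilon+\varepsilon B)(1+\varepsilon)}=\frac a{2+\xi B}$$
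for $\varepsilon$-AS functions, and $(1-\varepsilon)/2$ for $\varepsilon$-ADR functions. This leaves two questions.

> **Q1.** *For $\varepsilon$-AS functions, how does the best ratio depend on $\varepsilon$, $B$ and the number of queries?*
>
> **Q2.** *For $\varepsilon$-ADR functions, what is the best ratio attainable in polynomial time?*

The answers, shown in Table 1, involve the quantities
$$\beta_m(\xi)=\sum_{j=1}^{m}\frac{m-j}{m(m-1)}(1+\xi)^{-j},\qquad \varphi(\mu)=\int_0^1(1-t)e^{-\mu t}dt=\frac{\mu-1+e^{-\mu}}{\mu^2},$$
$$\rho_k=\min\Big\{1-e^{-a},\ \frac{k(1-\varepsilon)}{2k-1-\varepsilon}\Big\}.$$

| Setting | Ratio in [1] | New ratio | Upper bound |
|---|---|---|---|
| $\varepsilon$-AS, $O(knB)$ queries | $\frac a{2+\xi B}$ | $\beta_B(\xi)$ | $\beta_B(\xi)+o(1)$ with $o(k^2)$ queries |
| $\varepsilon$-AS, $O(B(nk)^c)$ queries | $\frac a{2+\xi B}$ | $\big(1-O((c/B)^{2/3})\big)\varphi(\xi B/c)$ | $\frac{\varphi(\xi B/c)}{1-c/B}+o(1)$ with $o(k^{c+1})$ queries |
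| $\varepsilon$-ADR, $k\ge2$ | $\frac{1-\varepsilon}2$ | $\rho_k-\delta$ | $\rho_k+\delta$ with $2^{o(n)}$ queries |

*Table 1: Ratios under the TS constraint. In the first two upper bounds, $n=B$ is fixed and $k\to\infty$. In the last row, $\delta>0$ is any constant.*

**Applications.** The two models were introduced for sensor placement and influence maximization with inexact objectives [1]. In such tasks one can pay for more accurate evaluations or for more evaluations. The answer to Q1 gives the exchange rate: multiplying the query exponent by $c$ is asymptotically worth dividing $\xi$ by $c$.

**Our Contributions.** Our main result answers Q1 (Theorems 4.1 and 4.4). The ratio $\beta_B(\xi)$ is strictly larger than that of [1] for all $B\ge2$ and $\varepsilon>0$, at the same query cost. Larger exponents give much more. For $\varepsilon=1/B$ and large $B$, the guarantee of [1] is $0.25$, while ours is about $0.284$, $0.368$ and $0.468$ for $c=1,2,10$. Each of these limiting values is optimal for its exponent.

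Our second result answers Q2 (Theorems 5.1 and 5.4). The threshold $\rho_k$ exceeds $(1-\varepsilon)/2$ for every $k$. For example, at $\varepsilon=0.3$ and $2\le k\le4$ the ratio rises from $0.35$ to $0.416$. The lower bound also shows that the ratio $1-e^{-a}$ given in [1] for $k=1$ is optimal.

**Organization.** Sections 2 and 3 cover earlier work and basic tools. Section 4 treats $\varepsilon$-AS functions and Section 5 treats $\varepsilon$-ADR functions. Section 6 gives an extension and states what remains open. The lemmas are proved in the appendices.

## 2 Related Work

For $k=1$, Horel and Singer [5] show that greedy tolerates errors of order $1/B$, and that errors polynomially larger than $n^{-1/2}$ rule out constant ratios. For general $k$, inexact objectives have been studied under matroid constraints [6], in streams [7], under fairness constraints [8], and with additive errors for bandit problems [9]. To our knowledge, the TS guarantees of [1] have remained the best ones in the two models. Harshaw et al. [15] prove hardness beyond $1-e^{-\gamma}$ for $\gamma$-weakly submodular functions. For $k=1$ and $\gamma=a$, that class contains the $\varepsilon$-ADR functions, so their bound does not imply ours.

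For exact monotone functions without constraints, Iwata, Tanigawa and Yoshida [10] obtain $k/(2k-1)$, and Chen [11] proves that this is optimal. Zhou, Huang and Wang [12] obtain ratios approaching $1/2$ under support constraints. Recent work [13, 14] treats exact non-monotone functions.

Several of our ingredients come from this literature. Algorithm 1 combines residual random greedy [16] with the block steps of Nemhauser, Wolsey and Fisher [17]. Random greedy and backward induction are applied to $k$-submodular functions in [13]. Lower bounds indexed by the query exponent go back to Nemhauser and Wolsey [18]. We use the hidden labeling of [10] and, as in [5], spend the permitted error on concealing it.

Algorithm 2 follows the reductions to online linear optimization in [14, 19, 20], and its time weights are in the spirit of Filmus and Ward [21]. One of our two hard $\varepsilon$-ADR instances is built on Chen's function [11].

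## 3 Preliminaries

We assume $F(\emptyset)=f(\emptyset)=0$ and $1\le B\le n$, and write $\mathrm{OPT}=\max_{|x|\le B}F(x)$. An algorithm knows $\varepsilon$ and may query $F$ anywhere, but has no access to $f$. It has ratio $\alpha$ if its output is always feasible and has expected value at least $\alpha\,\mathrm{OPT}$. Real arithmetic and sampling from explicit distributions have unit cost.

After multiplying $f$ by $1+\varepsilon$, the definitions read
$$\varepsilon\text{-AS: }\ af\le F\le f,\qquad\qquad \varepsilon\text{-ADR: }\ a\Delta_{v,i}f\le\Delta_{v,i}F\le\Delta_{v,i}f.$$
The second implies the first by summing along a chain. It also gives
$$0\le a\,\Delta_{v,i}F(y)\le\Delta_{v,i}F(x)\qquad\text{for }x\subseteq y,\ v\notin\operatorname{supp}(y).\tag{1}$$

Call $x$ and $o$ *disjoint* if their supports are disjoint, and then put $f(o\mid x)=f(x\cup o)-f(x)$. The following three lemmas are proved in Appendix A. The first and third are standard.

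**Lemma 3.1.** *If $x$ and $o$ are disjoint, there are weights $w_v\ge0$ on $\operatorname{supp}(o)$ with total $f(o\mid x)$ such that $f(o'\mid x)\ge\sum_{v\in\operatorname{supp}(o')}w_v$ for all $o'\subseteq o$. In particular, a uniformly random $r$-subset $o'$ of $o$ has $\mathbb E f(o')\ge\frac r{|o|}f(o)$.*

**Lemma 3.2.** *For all $m\ge2$ and $\xi\ge0$,*
$$\frac{m-1}m\varphi(\xi m)\le\beta_m(\xi)\le\frac m{m-1}\varphi(\xi m)\qquad\text{and}\qquad\beta_m(\xi)\ge\frac1{(1+\xi)(2+\xi(m-2))}.$$

The last inequality shows that $\beta_B(\xi)>a/(2+\xi B)$ when $\varepsilon>0$.

**Lemma 3.3.** *Let $F_0$ be monotone $k$-submodular and at most $\alpha$ on feasible solutions. Let $F$ be a random objective whose optimum is always at least $\alpha^*>0$. Suppose $\Pr[F(x)\ne F_0(x)]\le p$ for each fixed $x$. Then any algorithm making at most $Q$ queries has ratio at most $\alpha/\alpha^*+(Q+1)p$ on some realization of $F$.*

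## 4 $\varepsilon$-AS Functions under the TS Constraint

### 4.1 Random Greedy with Blocks

Greedy loses value in two ways. It pays for the error once per step, and it can destroy the most valuable part of the optimum early by mislabeling it. Algorithm 1 takes fewer steps by adding $c$ pairs at once. It limits the second loss by capping the probability of touching any one element.

> **Algorithm 1.** Input: block size $c$ and stopping index $1\le m_0\le L=\lfloor B/c\rfloor$.
>
> 1. Set $x=\emptyset$.
> 2. For $m=L,L-1,\dots,m_0$:
>    - Find a distribution on the $y$ that are disjoint from $x$ and have $|y|=c$, maximizing $\mathbb E F(x\cup y)$ subject to $\Pr[v\in\operatorname{supp}(y)]\le1/m$ for all $v$.
>    - Sample $y$ from it and set $x\leftarrow x\cup y$.
> 3. Return $x$.

Each iteration solves a linear program with at most $(nk)^c$ variables. The program is feasible because at least $cm$ elements are unused. For $c=1$, one can simply give each unused element its best label and choose uniformly among the best $m$ elements.

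**Theorem 4.1.** *Let $F$ be $\varepsilon$-AS and $1\le c\le B/2$. Algorithm 1 makes at most $L(nk)^c$ queries, all feasible, and runs in time polynomial in $(nk)^c$.*

*(a) With $c=m_0=1$, it has ratio $\beta_B(\xi)$.*

*(b) With $m_0=\lceil L^{2/3}\rceil$, it has ratio $(1-4L^{-2/3})\,\varphi(\xi B/c)$.*

The proof uses two lemmas from Appendix B, one for a single iteration and one for all remaining iterations. Define
$$s_m=m-1+\frac1c,\qquad \lambda_m=\frac{m/s_m}{m_0/s_{m_0}},\qquad r_m=a\,\frac{m-1}m,$$
$$S_{m_0}=1,\qquad S_m=1+r_{m-1}S_{m-1}\quad(m>m_0).$$
For $m\ge m_0$ we have $1-1/m_0\le\lambda_m\le1$. If $c=1$, then $\lambda_m=1$.

**Lemma 4.2.** *Suppose iteration $m$ starts at $x$. Let $o$ be disjoint from $x$ with $|o|=cm$, and put $D=f(o\mid x)$. Then*
$$\mathbb E F(x\cup y)\ge a\big(f(x)+D/m\big).$$
*If $m\ge2$, one can also choose for each $y$ a subset $o'\subseteq o$ of size $c(m-1)$, disjoint from $y$, such that $\mathbb E f(o'\mid x)\ge\frac{s_{m-1}}{s_m}D$.*

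**Lemma 4.3.** *In the same setting, the final output satisfies*
$$\mathbb E F(x_{\rm out})\ge f(x)+S_m\Big(\frac{a\lambda_mD}m-(1-a)f(x)\Big).$$

*Proof of Theorem 4.1.* Since $F\le f$ and $f$ is monotone, some $o^*$ of size $B$ has $f(o^*)\ge\mathrm{OPT}$. Lemma 3.1 gives $o\subseteq o^*$ of size $cL$ with $f(o)\ge\frac{cL}B\mathrm{OPT}$. Unrolling the recursion gives
$$S_L=\sum_{j=0}^{L-m_0}a^j\,\frac{L-1-j}{L-1}.$$
By Lemma 4.3 with $x=\emptyset$ and $m=L$, the ratio is at least
$$\frac{cL}B\,\lambda_L\sum_{j=1}^{L-m_0+1}\frac{L-j}{L(L-1)}\,a^j.\tag{2}$$
For $c=m_0=1$ this is $\beta_B(\xi)$, which proves (a).

For (b), consider the terms of $\beta_L(\xi)$ missing from the sum in (2). They have the smallest values of $a^j$, and they carry a fraction
$$\frac{(m_0-1)(m_0-2)}{L(L-1)}\le L^{-2/3}$$
of the total coefficient weight. So the sum is at least $(1-L^{-2/3})\beta_L(\xi)$. Moreover, $cL/B\ge1-1/L$ and $\lambda_L\ge1-L^{-2/3}$. Since $\varphi$ decreases, Lemma 3.2 gives $\beta_L(\xi)\ge(1-1/L)\varphi(\xi B/c)$. Multiplying these four bounds proves (b). ∎

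### 4.2 A Matching Query Lower Bound

**Theorem 4.4.** *Let $1\le c<B=n$. Every algorithm making at most $Q$ queries has ratio at most*
$$\frac{B-1}{B-c}\,\beta_B(\xi/c)+(Q+1)\binom B{c+1}k^{-(c+1)}$$
*on some $\varepsilon$-AS function. The first term equals $\beta_B(\xi)$ for $c=1$, and is always at most $\varphi(\xi B/c)/(1-c/B)$.*

To build the instance, put $b=(1+\xi/c)^{-1}$ and
$$\eta_j=\frac{b^{j+1}}{B(B-1)},\qquad d(u)=\frac1B-\sum_{j=0}^{u-1}\eta_j,\qquad g(u)=\sum_{j=0}^{u-1}(B-1-j)\eta_j.$$
For integers $u,z\ge0$ with $u+z\le B$, let
$$K(u,z)=g(u)+\sum_{j=0}^{z-1}d\big(u+\min\{j,c-1\}\big).$$
The next lemma is proved in Appendix B.

**Lemma 4.5.** *The function $K$ has the following properties.*

1. *Its increments in each variable are nonnegative and nonincreasing in both variables.*
2. *If $z\le c$, then $aK(u,z)\le g(u+z)\le K(u,z)$.*
3. *$K(0,B)\ge(B-c)/(B-1)$.*

*Proof of Theorem 4.4.* Let $\sigma$ give every element an independent uniform label. Define
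$$f(x)=K(|x\setminus\sigma|,|x\cap\sigma|),\qquad F(x)=\begin{cases}g(|x|)&\text{if }|x\cap\sigma|\le c,\\ f(x)&\text{otherwise.}\end{cases}$$
By Lemma 4.5, $f$ is monotone $k$-submodular, $F$ is $\varepsilon$-AS, and $F(\sigma)\ge(B-c)/(B-1)$. A fixed $x$ has $|x\cap\sigma|>c$ with probability at most $\binom B{c+1}k^{-(c+1)}$. Apply Lemma 3.3 with $F_0(x)=g(|x|)\le g(B)=\beta_B(\xi/c)$. The last claim follows from Lemma 3.2. ∎

The two theorems identify the best ratio at exponent $c$ as $(1\pm O((c/B)^{2/3}))\varphi(\xi B/c)$. The relative error is uniform in $\varepsilon$, so the result is sharp even when the ratio is close to zero.

## 5 $\varepsilon$-ADR Functions under the TS Constraint

Put $\kappa=1-1/k$, so that $\rho_k=\min\{1-e^{-a},\,a/(a+\kappa)\}$.

### 5.1 An Algorithm with Random Arrival Times

**Theorem 5.1.** *Fix $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. There is a randomized algorithm, running in time polynomial in $n$ and $k$, with ratio $\rho_k-3\delta$ for $\varepsilon$-ADR functions.*

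For $q\in\mathbb R_{\ge0}^{V\times[k]}$, write $q_v=\sum_iq_{v,i}$. Define
$$P=\Big\{q\ge0:\ q_v\le1\text{ for all }v,\ \sum_vq_v\le B\Big\},\qquad C=\frac{(1+\delta)a}{\rho_k},\qquad W(t)=C-a(1-t).$$
Then $C\ge a+\kappa+\delta$ and $C\ge a/(1-e^{-a})$.

Each $q\in P$ defines a random process $X(t)$, $0\le t\le1$, with $X(0)=\emptyset$. Elements arrive independently and at most once. While $v$ is absent, it arrives at rate
$$h_v(t)=\frac{q_v}{W(t)-\kappa(1-t)q_v}\le\frac1\delta.$$
On arrival it receives label $i$ with probability proportional to
$$\nu_{v,i}(t)=\frac{q_{v,i}}{W(t)+(1-t)q_{v,i}}.$$
Thus the pair $(v,i)$ has rate $h_{v,i}=h_v\nu_{v,i}/\sum_j\nu_{v,j}$, taken to be zero if $q_v=0$.

Use the convention $\Delta_{v,i}F(x)=0$ for $v\in\operatorname{supp}(x)$. Draw $t$ uniformly from $[0,1]$, independently of the process, and set
$$\ell_{v,i}=\big[1+(1-t)(h_v(t)-h_{v,i}(t))\big]\,\Delta_{v,i}F(X(t)).\tag{3}$$
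The following lemmas, proved in Appendix C, bound the size and the value of $X(1)$.

**Lemma 5.2.** *Each element $v$ arrives by time 1 with probability at most $q_v$.*

**Lemma 5.3.** *For every $q\in P$ and every $o$, with indicator vector $\mathbf 1_o$,*
$$aF(o)\le C\,\mathbb E F(X(1))+\mathbb E\langle\ell,\mathbf 1_o-q\rangle.$$

Let $M\le\mathrm{OPT}$ be the largest value of a single pair. If $M=0$, then $F\equiv0$ by (1), so assume $M>0$. Put
$$\Gamma=\frac{2M\sqrt{nk}}{a\delta},\qquad N=\Big\lceil\frac{4nkB}{(a\delta)^4}\Big\rceil,\qquad\tau=\frac{\sqrt{B/N}}\Gamma.$$

> **Algorithm 2.**
>
> 1. If $B<(a\delta)^{-2}$, return an optimum found by enumeration.
> 2. Set $q^1=0$. For $j=1,\dots,N$:
>    - Sample the process $X^j$ and the vector $\ell^j$ of (3) using $q^j$.
>    - Let $q^{j+1}$ be the Euclidean projection of $q^j+\tau\ell^j$ onto $P$.
> 3. Let $X=X^J(1)$ for a uniform $J\in[N]$. Return $X$ if $|X|\le B$, and otherwise a uniformly random $B$-subset of $X$.

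*Proof of Theorem 5.1.* Step 1 takes polynomial time for fixed $\varepsilon$ and $\delta$. Suppose $B\ge(a\delta)^{-2}$, and let $o$ be optimal. By (1) and (3), $\|\ell^j\|_2\le\Gamma$. The regret bound for projected gradient ascent [22] holds for every sequence of vectors and gives
$$\frac1N\sum_j\langle\ell^j,\mathbf 1_o-q^j\rangle\le\frac{\|\mathbf 1_o-q^1\|_2^2}{2\tau N}+\frac{\tau\Gamma^2}2\le\Gamma\sqrt{B/N}\le a\delta\,\mathrm{OPT}.$$
Apply Lemma 5.3 conditionally on each $q^j$ and average. This yields
$$\mathbb E F(X)\ge\frac{a(1-\delta)}C\,\mathrm{OPT}\ge(\rho_k-2\delta)\mathrm{OPT}.$$

It remains to bound the loss in step 3. Condition on an $X$ with $|X|>B$, and let $X'$ be the random subset. Lemma 3.1 and $f(X')\le\mathrm{OPT}/a$ give
$$F(X)-\mathbb E F(X')\le f(X)-\mathbb E f(X')\le\Big(\frac{|X|}B-1\Big)\frac{\mathrm{OPT}}a.$$
Given $J$ and $q^J$, the size $|X|$ is a sum of independent indicators. By Lemma 5.2 its mean, and hence its variance, is at most $B$. So $\mathbb E(|X|-B)_+\le\sqrt B$, and the expected loss is at most $\mathrm{OPT}/(a\sqrt B)\le\delta\,\mathrm{OPT}$. ∎

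### 5.2 A Matching Query Lower Bound

**Theorem 5.4.** *Fix $k\ge1$, $\varepsilon\in[0,1)$ and $\delta>0$. Any algorithm with ratio $\rho_k+\delta$ for $\varepsilon$-ADR functions makes $2^{\Omega(n)}$ queries for infinitely many $n$.*

*Proof.* We give one instance for each term of $\rho_k$. In both, a random set of pairs is declared good. For a solution $x$, let $Bz$ be its number of good pairs and $Bu$ its number of other pairs, and put $s=u+z$.

We take $F(x)=\hat F(u,z)$ and $f(x)=\hat f(u,z)-\hat f(0,0)$, where $\hat F$ and $\hat f$ are Lipschitz and $\hat F(0,0)=0$. Marginal gains are integrals of right partial derivatives over segments of length $1/B$. So $F$ is $\varepsilon$-ADR provided that, for $\partial\in\{\partial_u,\partial_z\}$,
$$\partial\hat f\ge0,\qquad\partial\hat f\text{ is nonincreasing in }u\text{ and }z,\qquad a\,\partial\hat f\le\partial\hat F\le\partial\hat f.\tag{4}$$

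**The bound $a/(a+\kappa)$.** We may assume $k\ge2$. Let $n=B$, and give each element one good label, uniformly and independently. For $0<\eta<\kappa$, define on $s\le1$
$$g(s)=\frac{1-(1-s)^{1+\kappa}}{1+\kappa},\qquad t=\min\Big\{s,\frac{u+\eta}\kappa\Big\},\qquad\hat f=g(t)+(s-t)g'(t).$$
Up to scaling, this is Chen's function [11]. For $s<1$,
$$\partial_z\hat f=(1-t)^\kappa,\qquad\partial_u\hat f=(1-s)(1-t)^{\kappa-1}.$$
Both are nonnegative and continuous. Their monotonicity is immediate, except for that of $\partial_u\hat f$ in $u$ where $t<s$. There its logarithmic derivative is $-\frac1{1-s}+\frac{1-\kappa}{\kappa(1-t)}$, which is nonpositive because $\kappa\ge\frac12$.

We now use the permitted error to reward solutions with many good pairs:
$$\hat F=a\hat f+(1-a)\int_0^z\Big(\frac{(r-1/k-\eta)_+}\kappa\Big)^{\kappa}dr.$$
Since $u\le1-z$, we have $1-t\ge(z-1/k-\eta)_+/\kappa$. The integrand at $r=z$ therefore lies in $[0,\partial_z\hat f]$, and (4) holds.

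If $z\le s/k+\eta$, then $t=s$ and the integral vanishes, so $\hat F=ag(s)\le a/(1+\kappa)$. For a fixed $x$, this condition fails with probability at most $e^{-2\eta^2B}$ by Hoeffding's inequality [23]. As $\eta\to0$,
$$\hat F(0,1)\to a+\frac{(1-a)\kappa}{1+\kappa}=\frac{a+\kappa}{1+\kappa}.$$
Lemma 3.3, with $F_0=ag(s)$ and a small constant $\eta$, gives the bound.

**The bound $1-e^{-a}$.** Take $0<\eta\le ae^{-a}$. Let $d$ solve
$$d(0)=1,\qquad d'=-\min\{d,\max\{ad,\eta\}\}.$$
Put $g=1-d$, and define $R$ by $d(R)=\eta$. Then $ad\le g'\le d$, and the functions $d$, $g'$ and $d-g'$ are nonincreasing. Also $g'=d$ on $[R,\infty)$, and $g(1)=1-e^{-a}$.

Let $n=\lceil2(R+1)/\eta\rceil B$. Choose a uniformly random $B$-subset of $V$, and call all pairs on it good. Define
$$\begin{aligned}&\hat f=\hat F=g(u+\eta)+(z-\eta)d(u+\eta)&&(\eta\le z\le1),\\&\hat f=g(s)-\int_s^{u+\eta}\big(d(r)-g'(r)\big)dr,\qquad\hat F=g(s)&&(0\le z\le\eta).\end{aligned}$$
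For $z\ge\eta$, we have $\partial_z\hat f=d(u+\eta)$ and $\partial_u\hat f=(1+\eta-z)g'(u+\eta)$. For $z<\eta$, we have $\partial_z\hat f=d(s)$ and
$$\partial_u\hat f=d(s)-(d-g')(u+\eta)=g'(u+\eta)+\int_z^\eta g'(u+r)\,dr.$$
These expressions agree at $z=\eta$, and they are nonnegative and nonincreasing in both variables. For $z<\eta$, both lie in $[g'(s),d(s)]\subseteq[g'(s),g'(s)/a]$. Hence (4) holds.

To handle large queries, we truncate at $\theta=g(R)=1-\eta$. The two functions can differ only where $z<\eta$ and $s<R$, and there $\hat f\le\hat F<\theta$. So $\{\hat f<\theta\}$ and $\{\hat F<\theta\}$ are the same down-closed set. Replace each function by its minimum with $\theta$. This multiplies all right derivatives by the indicator of that set, and so preserves (4).

Let $F_0(x)=\min\{g(s),\theta\}$. If $s\ge R+1$, then $u\ge R$ and $F(x)=\theta=F_0(x)$. If $s<R+1$, then $\mathbb Ez\le\eta/2$. Hoeffding's inequality for sampling without replacement [23] then gives
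$$\Pr[F(x)\ne F_0(x)]\le\Pr[z>\eta]\le e^{-\eta^2B/2}.$$
Finally, $F_0\le1-e^{-a}$ on feasible solutions, while $\mathrm{OPT}\ge\min\{1-\eta d(\eta),\theta\}=1-\eta$. Lemma 3.3 with a small constant $\eta$ completes the proof. ∎

## 6 Conclusion and Discussion

We have given matching algorithms and lower bounds for both models of [1] under the TS constraint. Our algorithms are randomized, and their guarantees hold in expectation.

Theorem 4.1(a) extends to any matroid of rank $B$ on the support. In each iteration, give $v$ the weight $\max_iF(x\cup\{(v,i)\})$ and find a maximum-weight base $T$ of the contracted matroid. Then add a uniformly random element of $T$ with its best label. For any other base $O$, there is a bijection $\pi:T\to O$, fixing $T\cap O$, such that every $O-\pi(v)+v$ is a base [24]. Deleting $\pi(v)$ when $v$ is chosen gives Lemma 4.2 for every $o$ supported on a base, and the rest of the proof is unchanged.

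Two questions remain open here. First, Theorem 4.4 needs $k$ large relative to $B$. It settles guarantees that, like the one in [1], do not depend on $n$ or $k$, but it does not settle the $\varepsilon$-AS ratio for a fixed $k$. Second, we have not improved the guarantees of [1] for individual size constraints.

## Appendix A: Proofs in Section 3

*Proof of Lemma 3.1.* Add the pairs of $o$ to $x$ in a fixed order, and let $w_v$ be the successive gains. If only the pairs of $o'$ are added, in the same order, each gain is at least as large. ∎

*Proof of Lemma 3.2.* For $\xi=0$ we have $\beta_m(0)=\varphi(0)=\frac12$. Otherwise, with $a=1/(1+\xi)$,
$$m(m-1)\beta_m(\xi)=\frac1\xi\sum_{i=1}^{m-1}(1-a^i)=\frac{(m-1)\xi-1+a^{m-1}}{\xi^2}.$$
Since $a\ge e^{-\xi}$, the last expression is at least $(m-1)^2\varphi(\xi(m-1))\ge(m-1)^2\varphi(\xi m)$. The middle expression is at most $\frac1\xi\int_0^m(1-e^{-\xi t})dt=m^2\varphi(\xi m)$.

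For the remaining bound, use $\beta_2=a/2$ and $\beta_m=\frac am(1+(m-2)\beta_{m-1})$. Put $A=2+\xi(m-2)$. By induction, $\beta_{m-1}\ge a/A\ge(1-\xi)/A$. Substituting gives $\beta_m\ge a/A$. ∎

*Proof of Lemma 3.3.* Fix the algorithm's randomness and run it on $F_0$. With probability at least $1-(Q+1)p$, the function $F$ agrees with $F_0$ on all queries and on the output. In that case the run on $F$ is identical and has ratio at most $\alpha/\alpha^*$. Otherwise its ratio is at most 1. Now average over both sources of randomness. ∎

## Appendix B: Proofs in Section 4

*Proof of Lemma 4.2.* Take the weights of Lemma 3.1 on $O=\operatorname{supp}(o)$. Split $o$ into $m$ blocks of size $c$. The uniform distribution on these blocks is feasible for the linear program, and its value is at least $a(f(x)+D/m)$. This proves the first claim.

Let $\Lambda$ consist of the $c$ lightest elements of $O$, and let $\omega$ be the largest weight in $\Lambda$. At least $c(m-1)+1$ elements have weight at least $\omega$, so $\omega\le D/(c(m-1)+1)$.

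Extend $O\cap\operatorname{supp}(y)$ to a set $Z$ of size exactly $c$ using elements of $\Lambda$. Obtain $o'$ by deleting the pairs on $Z$ from $o$. Then
$$w(Z)\le c\omega+\sum_{v\in(O\setminus\Lambda)\cap\operatorname{supp}(y)}(w_v-\omega).$$
Each summand is nonnegative and is present with probability at most $1/m$. Therefore
$$\mathbb E w(Z)\le\frac{w(O\setminus\Lambda)+c\omega}m\le\frac{D+(c-1)\omega}m\le\frac D{s_m}.$$
Lemma 3.1 now gives $\mathbb E f(o'\mid x)\ge D-D/s_m=\frac{s_{m-1}}{s_m}D$. ∎

*Proof of Lemma 4.3.* First, $(1-r_m)S_m\le1$ for all $m\ge m_0$. This is clear at $m_0$, and inductively $S_m\le1/(1-r_{m-1})\le1/(1-r_m)$.

We prove the lemma by induction on $m$, for all $x$ and $o$. Write $g=f(x)$ and $A=a\lambda_mD/m-(1-a)g$. Since $\lambda_m\le1$, Lemma 4.2 gives $\mathbb E F(x\cup y)\ge g+A$. This settles $m=m_0$.

For $m>m_0$, take $o'$ from Lemma 4.2, and put $g'=f(x\cup y)$ and $D'=f(o'\mid x\cup y)$. Since $f\ge F$, we have $\mathbb Eg'\ge g+A$. Monotonicity gives
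$$g'+\lambda_{m-1}D'=(1-\lambda_{m-1})g'+\lambda_{m-1}f(x\cup y\cup o')\ge g+\lambda_{m-1}f(o'\mid x).$$
As $\lambda_{m-1}s_{m-1}/s_m=\frac{m-1}m\lambda_m$, it follows that
$$\mathbb E[g'+\lambda_{m-1}D']\ge g+\frac{m-1}m\lambda_mD.$$

Put $S=S_{m-1}$ and $\gamma=1-(1-r_{m-1})S\ge0$. Conditionally on $y$, the inductive lower bound can be written as
$$\gamma g'+\frac{aS}{m-1}\big(g'+\lambda_{m-1}D'\big).$$
Both coefficients are nonnegative, so its expectation is at least
$$\gamma(g+A)+\frac{aS}{m-1}g+\frac{aS\lambda_mD}m=g+(S+\gamma)A=g+S_mA.\qquad∎$$

*Proof of Lemma 4.5.* For $u+z\le B-1$, the two increments are
$$K(u,z+1)-K(u,z)=d\big(u+\min\{z,c-1\}\big),$$
$$K(u+1,z)-K(u,z)=\eta_u\Big(B-1-u-\sum_{j=0}^{z-1}b^{\min\{j,c-1\}}\Big).$$
The function $d$ decreases, and $d(B-1)\ge0$ because $\eta_j\le1/(B(B-1))$. Both factors of the second increment are nonnegative and nonincreasing in $u$ and $z$. This proves property 1.

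Next we claim that
$$g(j+1)=b\big(g(j)+d(j)\big)\qquad(0\le j<B).$$
At $j=0$, both sides equal $b/B$. When $j$ increases by one, both sides increase by $(B-2-j)\eta_{j+1}$. This proves the claim. Since $1/b-1=\xi/c$, for $z\le c$ we obtain
$$K(u,z)-g(u+z)=\sum_{j=u}^{u+z-1}\big(g(j)+d(j)-g(j+1)\big)=\frac\xi c\sum_{j=u}^{u+z-1}g(j+1).$$
The right side lies between $0$ and $\xi g(u+z)$, which proves property 2.

Finally, $K(0,B)\ge B\,d(c-1)\ge1-\frac{c-1}{B-1}$, which is property 3. ∎

## Appendix C: Proofs in Section 5

*Proof of Lemma 5.2.* We may assume $0<q_v<1$. Substitute $r=\frac1a\ln\frac C{W(t)}$. Then $r$ ranges over $[0,T]$, where $T=\frac1a\ln\frac C{C-a}\le1$, and
$$\int_0^1h_v(t)\,dt=\int_0^T\frac{q_v\,dr}{1-q_v\chi(r)},\qquad\chi(r)=\frac{\kappa(e^{ar}-1)}a.$$
The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(T)=\kappa/(C-a)\le1$. Hence $\chi(r)\le r/T$, and the integral is at most $-T\ln(1-q_v)\le-\ln(1-q_v)$. So $v$ fails to arrive with probability $\exp(-\int_0^1h_v)\ge1-q_v$. ∎

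*Proof of Lemma 5.3.* We first show that
$$q_{v,i}\big[1+(1-t)(h_v-h_{v,i})\big]\le W h_{v,i}.\tag{5}$$
This is trivial if $q_v=0$. Otherwise, concavity of $p\mapsto p/(W+(1-t)p)$ gives
$$\sum_j\nu_{v,j}\le\frac{q_v}{W+(1-t)q_v/k}=\frac{h_v}{1+(1-t)h_v}.$$
Thus $h_{v,i}\ge\nu_{v,i}(1+(1-t)h_v)$, which rearranges to (5).

Put $G(t)=\mathbb E F(X(t))$ and $\psi_{v,i}(t)=\mathbb E\Delta_{v,i}F(X(t))\ge0$. The process has finitely many states and continuous rates, so $G'=\sum_{v,i}h_{v,i}\psi_{v,i}$. By (5) and integration by parts,
$$\mathbb E\langle\ell,q\rangle\le\int_0^1WG'=C\,G(1)-a\int_0^1G.\tag{6}$$

Let $Y(t)$ consist of $X(t)$ together with the pairs of $o$ whose elements have not yet arrived. Put $H(t)=\mathbb E F(Y(t))$. Adding those pairs one at a time and using (1) gives
$$aH\le aG+\sum_{(v,i)\in o}\psi_{v,i}.$$
Since $F$ is monotone, an arrival can decrease $F(Y(t))$ only when some $(v,i)\in o$ is replaced by a pair with another label. By (1), the decrease is at most $\Delta_{v,i}F(X)/a$, where $X$ is the state just before the arrival. Hence
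$$-aH'\le\sum_{(v,i)\in o}(h_v-h_{v,i})\psi_{v,i}.$$
Using $F(o)=H(0)=\int_0^1\big(H-(1-t)H'\big)dt$, we conclude that
$$aF(o)\le a\int_0^1G+\mathbb E\langle\ell,\mathbf 1_o\rangle.$$
Adding (6) proves the lemma. ∎
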